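\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\I}{\mathcal{I}}
\newcommand{\hI}{\hat{\mathcal{I}}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\ti}{2\rightarrow\infty}

\begin{document}
\begin{frontmatter}
\title{A pigeonhole proof of the node-wise error bound for the directed mixed membership stochastic blockmodel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spectral estimators of mixed memberships often locate pure nodes by successive projection. Their guarantees usually rest on a robustness theorem for that procedure, followed by a perturbation analysis of a matrix inverse. Qing and Wang obtained the node-wise error bound of their algorithm DiSP for directed networks in this way. We give a short, self-contained proof of their bound that needs neither ingredient. Markov's inequality and the pigeonhole principle show, for all steps at once, that the selected nodes are nearly pure and represent different communities. One matrix identity then bounds the error of every node. The result holds for every realization of the network, and it replaces the condition number in the original bound by its square root.
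\end{abstract}
\begin{keyword}
Community detection\sep directed network\sep mixed membership\sep pigeonhole principle\sep successive projection
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}
A node of a social or citation network often takes part in several communities, and the communities to which it sends edges may differ from those from which it receives them. The stochastic blockmodel \cite{SBM} was extended to cover the first feature in \cite{MMSB} and the second in \cite{DISIM}. The Directed Mixed Membership Stochastic Blockmodel (DiMMSB) of Qing and Wang \cite{QW} covers both. As in undirected models \cite{JKL,Mao,Panov}, the rows of the population singular vector matrices lie in simplices whose vertices correspond to pure nodes. The algorithm DiSP of \cite{QW} searches for these vertices by successive projection (SP) \cite{Araujo} and expresses every row in terms of them. The main theorem of that paper \cite[Theorem 2]{QW} bounds the $l_1$ error of each estimated membership vector in terms of the row-wise error of the singular subspaces.

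The proof in \cite{QW} follows Mao, Sarkar and Chakrabarti \cite{Mao}. It passes to an equivalent algorithm that acts on projection matrices, applies the robustness theorem of Gillis and Vavasis \cite{GV14,GV15} to locate the vertices in Euclidean distance, and perturbs the inverse of the vertex matrix. Much of the difficulty lies inside the robustness theorem. Its proof analyzes one step of SP through five types of extreme points of a truncated simplex, and then runs an induction in which the remaining vertices must stay well conditioned after each inexact projection. Arora et al.\ \cite{Arora} analyze a translated variant of SP. Jin et al.\ \cite{Jin} propose a geometric, step-by-step analysis based on simplicial neighborhoods. Barbarino and Gillis \cite{BG} correct a claim of \cite{Jin}, sharpen the bounds for the first step and for two vertices, and show that the Euclidean bound of \cite{GV14} is tight in general. The theorem of \cite{GV14} is still the tool invoked in recent work such as \cite{Crystal}.

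This paper makes the following contributions.
\begin{itemize}
\item \textbf{Vertex Hunting Without Induction:} We attach a set of communities to each of the $K$ steps of SP. These sets are nonempty and disjoint, so they are singletons. No error is carried from one step to the next, and no singular value of a projected matrix is estimated. We have not seen this argument elsewhere.
\item \textbf{Direct Membership Reconstruction:} We measure the quality of the selected nodes by their membership weights. One identity then takes the place of the equivalent algorithm, the alignment of singular vectors, and the norm bounds for the inverse vertex matrix.
\item \textbf{Node-Wise Error Bound:} We obtain \cite[Theorem 2]{QW} in a deterministic and sharper form. The proof, in \ref{appA}, uses no outside result beyond elementary linear algebra.
\end{itemize}

Several ingredients are borrowed. The fact that strong convexity forces a point of maximal norm to concentrate its weight underlies the one-step analysis in \cite[Theorem 2]{GV14}. Treating the noisy pure rows as the vertices is a known device; see \cite{Mizutani}. The lower bound (\ref{pivot}) on the pivots of an orthonormal matrix appears in the work of Drma\v{c} and Gugercin \cite{DG} on empirical interpolation, and such pivoting is applied to non-overlapping communities in \cite{DMY}. The final normalization estimate is that of \cite{QW}.

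Sections \ref{sec2} and \ref{sec3} recall the model and the algorithm. Section \ref{sec4} states the results, and Section \ref{sec5} discusses their scope. Proofs are in the appendices.

\textbf{\textit{Notations.}}
We write $\|x\|_q$ for the $l_q$ norm of a vector and omit $q$ when $q=2$. For a matrix $M$, the symbols $M'$, $\|M\|$ and $\|M\|_F$ stand for its transpose, spectral norm and Frobenius norm. The largest $l_2$ norm of a row is $\|M\|_{\ti}$. The largest $l_1$ norm of a row is $\|M\|_\infty$, and this norm is submultiplicative. The $k$-th largest singular value and eigenvalue are $\sigma_k(M)$ and $\lambda_k(M)$, and $\kappa(M)=\sigma_1(M)/\sigma_K(M)$. For an ordered list $S$ of indices, $M(S,:)$ consists of the corresponding rows.

\section{The model}\label{sec2}
There are $n_r$ row nodes, $n_c$ column nodes, and $K$ communities on each side. Every row of the membership matrices $\Pi_r\in\mathbb{R}^{n_r\times K}$ and $\Pi_c\in\mathbb{R}^{n_c\times K}$ is a probability vector. Under DiMMSB, the adjacency matrix $A\in\{0,1\}^{n_r\times n_c}$ has independent entries and expectation
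\begin{align*}
\Omega=\Pi_rP\Pi_c',\qquad P=\rho\tilde P\in[0,1]^{K\times K},\qquad \max_{k,l}\tilde P(k,l)=1.
\end{align*}
We keep the two standing conditions of \cite{QW}.
\begin{itemize}
\item \textbf{(I1)} $P$ is invertible.
\item \textbf{(I2)} There are lists of pure nodes $\I_r$ and $\I_c$ with $\Pi_r(\I_r,:)=\Pi_c(\I_c,:)=I_K$.
\end{itemize}
Thus $\Omega$ has rank $K$. Let $\Omega=U\Lambda V'$ be its compact singular value decomposition (SVD). The matrix $U=\Omega V\Lambda^{-1}$ has the form $\Pi_rB$, and the pure rows identify $B$. The same applies to $V$, so
\begin{align}\label{simplex}
U=\Pi_rU(\I_r,:),\qquad V=\Pi_cV(\I_c,:).
\end{align}

\section{The spectral algorithm}\label{sec3}
Given $A$ and $K$, DiSP estimates $\Pi_r$ in three steps. It estimates $\Pi_c$ in the same way, with $\hat V$ in place of $\hat U$.
\begin{itemize}
\item \texttt{PCA step.} Compute the top-$K$ SVD $\hat U\hat\Lambda\hat V'$ of $A$, where $\hat U'\hat U=\hat V'\hat V=I_K$. Write $x_i=\hat U(i,:)'$.
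\item \texttt{Vertex Hunting (VH) step.} Run SP: for $t=1,\ldots,K$, let $Q_t$ be the orthogonal projector onto $\{x_{i_1},\ldots,x_{i_{t-1}}\}^{\perp}\subseteq\mathbb{R}^K$, and choose any $i_t$ that maximizes $\|Q_tx_i\|$ over $i$. Set $\hI_r=(i_1,\ldots,i_K)$ and $\hat B_r=\hat U(\hI_r,:)$.
\item \texttt{Membership Reconstruction (MR) step.} Set $Z_r=\hat U\hat B_r^{-1}$, let $\hat Y_r=\max(0,Z_r)$ entrywise, and return $\hat\Pi_r(i,:)=\hat Y_r(i,:)/\|\hat Y_r(i,:)\|_1$. If a row of $\hat Y_r$ vanishes, return any probability vector for that node.
\end{itemize}

Because $\hat U$ has orthonormal columns, $\sum_i\|Q_tx_i\|^2=\|\hat UQ_t\|_F^2=\operatorname{rank}(Q_t)\geq1$. The largest term of the sum therefore satisfies
\begin{align}\label{pivot}
\|Q_tx_{i_t}\|\geq 1/\sqrt{n_r},\qquad 1\leq t\leq K.
\end{align}
In particular, $\hat B_r$ is always invertible, and $Z_r$ equals the matrix $\hat U\hat B_r'(\hat B_r\hat B_r')^{-1}$ used in \cite{QW}.

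\section{Theoretical results for DiSP}\label{sec4}
As in \cite{QW}, errors are expressed through
\begin{align*}
\varpi=\max\big(\|\hat U\hat U'-UU'\|_{\ti},\ \|\hat V\hat V'-VV'\|_{\ti}\big).
\end{align*}
The two sides of the network are symmetric. We state the lemmas for row nodes and drop the subscript $r$ from $n_r,\Pi_r,\I_r,\hI_r$ and $Z_r$. Put
\begin{align*}
u=\|U\|_{\ti},\qquad \delta=nu\varpi.
\end{align*}

The first lemma is an approximate form of (\ref{simplex}), valid in every basis of the empirical singular subspace.
\begin{lem}\label{lemF}
(Empirical simplex). There is an $n\times n$ matrix $F$ with $\|F\|_{\ti}\leq2\varpi$ such that $M=\Pi M(\I,:)+FM$ for every matrix $M$ whose columns lie in the column space of $\hat U$.
\end{lem}

Taking $M=\hat U$, we show that SP selects one nearly pure node from each community.
\begin{lem}\label{lemVH}
(Vertex hunting). If $\delta<1/32$, there is a permutation matrix $\Pm$ with $\|\Pi(\hI,:)\Pm-I_K\|_\infty\leq64\delta$.
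\end{lem}

Taking $M=Z$, we pass from the selected nodes to all nodes.
\begin{lem}\label{lemMR}
(Membership reconstruction). If $\delta<1/136$, the same $\Pm$ satisfies $\|Z-\Pi\Pm\|_\infty\leq136\delta$.
\end{lem}

Truncation and normalization at most double this error, which gives the main result.
\begin{thm}\label{Main}
Under DiMMSB with (I1) and (I2), for every realization of $A$ there are permutation matrices $\Pm_r$ and $\Pm_c$ such that, for all row nodes $i$ and column nodes $j$,
\begin{align*}
\|e_i'(\hat\Pi_r-\Pi_r\Pm_r)\|_1&\leq272\,\varpi\, n_r\|U\|_{\ti}\leq272\,\varpi K\sqrt{\kappa(\Pi_r'\Pi_r)\,\lambda_1(\Pi_r'\Pi_r)},\\
\|e_j'(\hat\Pi_c-\Pi_c\Pm_c)\|_1&\leq272\,\varpi\, n_c\|V\|_{\ti}\leq272\,\varpi K\sqrt{\kappa(\Pi_c'\Pi_c)\,\lambda_1(\Pi_c'\Pi_c)}.
\end{align*}
\end{thm}

\begin{rem}
Theorem 2 of \cite{QW} states the bound $O\big(\varpi\kappa(\Pi_r'\Pi_r)K\sqrt{\lambda_1(\Pi_r'\Pi_r)}\big)$ and its column analogue, with high probability, under Assumption \ref{a1} below. Since $\kappa\geq1$, Theorem \ref{Main} contains that statement, including when $K$ and the condition numbers grow with the network. The case $\varpi=0$ of the proof gives exact recovery from $\Omega$, which is \cite[Theorem 1]{QW}.
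\end{rem}

Randomness matters only if one also wants to know the size of $\varpi$. For this purpose \cite{QW} quotes a perturbation theorem from \cite{CCFM}. Although Theorem \ref{Main} does not need such an estimate, we derive one in \ref{appB} from two standard concentration inequalities, so that the explicit rates are covered as well. Let
\begin{align*}
N=n_r+n_c,\qquad \gamma=\frac{\max(n_r,n_c)}{\min(n_r,n_c)},\qquad \mu=\frac1K\max\big(n_r\|U\|_{\ti}^2,\ n_c\|V\|_{\ti}^2\big).
\end{align*}
Fix $\alpha>0$, and let $C_0$ be a sufficiently large constant depending only on $\alpha$.
\begin{assum}\label{a1}
$\rho\max(n_r,n_c)\geq\log N$ and $\sigma_K(\Omega)\geq C_0\sqrt{\rho N\log N}$.
\end{assum}
\begin{prop}\label{rowwise}
Under DiMMSB and Assumption \ref{a1}, with probability at least $1-2N^{-\alpha}$,
\begin{align*}
\varpi=O\left(\frac{\sqrt K\,(\sqrt{\gamma\mu}+\sqrt{\log N})}{\sqrt\rho\,\sigma_K(\tilde P)\sigma_K(\Pi_r)\sigma_K(\Pi_c)}\right).
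\end{align*}
\end{prop}

This is \cite[Lemma 3]{QW} without the factor $\kappa(\Omega)$ that multiplies $\sqrt{\gamma\mu}$ there. For balanced communities it yields the rates of \cite[Corollary 1]{QW}.
\begin{cor}\label{rates}
Suppose in addition that $\lambda_K(\Pi_r'\Pi_r)\geq c_0n_r/K$ and $\lambda_K(\Pi_c'\Pi_c)\geq c_0n_c/K$ for a constant $c_0>0$. With probability at least $1-2N^{-\alpha}$, for all $i$ and $j$,
\begin{align*}
\|e_i'(\hat\Pi_r-\Pi_r\Pm_r)\|_1=O\left(\frac{K^2(\sqrt\gamma+\sqrt{\log N})}{\sigma_K(\tilde P)\sqrt{\rho n_c}}\right),\qquad
\|e_j'(\hat\Pi_c-\Pi_c\Pm_c)\|_1=O\left(\frac{K^2(\sqrt\gamma+\sqrt{\log N})}{\sigma_K(\tilde P)\sqrt{\rho n_r}}\right).
\end{align*}
\end{cor}

\section{Discussions}\label{sec5}
Two observations make the proof short. First, SP is run on a matrix with orthonormal columns, so its pivots are large whether or not its earlier choices were good. Second, SP takes exactly as many steps as there are communities, so counting shows that no step can divide its weight substantially between two of them. The improvement from $\kappa$ to $\sqrt\kappa$ comes from working with membership weights throughout, instead of converting them to Euclidean distances and back. It does not conflict with the tightness result of \cite{BG}, which concerns those distances.

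The proof of Theorem \ref{Main} uses only (\ref{simplex}) and the orthonormality of $U$ and $\hat U$. It therefore applies whenever the same VH and MR steps follow a different PCA step, as in the sub-Gaussian model of \cite{Qing26}. It does not reprove the theorem of \cite{GV14} for arbitrary input matrices. We have not optimized the constant, and we do not claim that the dependence on $K$ and $\kappa$ is optimal.

\appendix
\section{Proof of the node-wise error bound}\label{appA}
We treat row nodes and omit the subscript $r$. Since $nu^2\geq\|U\|_F^2\geq1$, the definition $\delta=nu\varpi$ gives
\begin{align}\label{small}
\varpi\leq\delta u\qquad\text{and}\qquad\sqrt n\,\varpi\leq\delta.
\end{align}

\subsection{Proof of Lemma \ref{lemF}}
\begin{proof}
Let $\Delta=\hat U\hat U'-UU'$ and $F=\Delta-\Pi\Delta(\I,:)$. Each row of $F$ is a row of $\Delta$ minus a convex combination of rows of $\Delta$, so its norm is at most $2\varpi$. By (\ref{simplex}), the contribution of $UU'$ to $F$ cancels, leaving $F=\hat U\hat U'-\Pi(\hat U\hat U')(\I,:)$. Multiply on the right by $M$ and use $\hat U\hat U'M=M$.
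\end{proof}

\subsection{Proof of Lemma \ref{lemVH}}
\begin{proof}
Let $b_1',\ldots,b_K'$ be the rows of $\hat U(\I,:)$, so that each $b_k$ is one of the points $x_i$. By (\ref{small}), every $x_i$ has norm at most $\|\hat U\hat U'\|_{\ti}\leq u+\varpi\leq2u$. For each step $t$, define
\begin{align*}
S_t=\Big\{k:\ \|Q_t(x_{i_t}-b_k)\|<\frac1{2\sqrt n}\Big\}\subseteq\{1,\ldots,K\}.
\end{align*}

\emph{Each $S_t$ carries most of the weight of node $i_t$.} Put $y=Q_tx_{i_t}$ and $y_k=Q_tb_k$. The choice of $i_t$ gives $\|y_k\|\leq\|y\|$, which is equivalent to $\|y-y_k\|^2\leq2y'(y-y_k)$. Averaging over $k$ and applying Lemma \ref{lemF} with $M=\hat U$, we get
\begin{align*}
\sum_k\Pi(i_t,k)\|y-y_k\|^2\leq2y'Q_t\Big(x_{i_t}-\sum_k\Pi(i_t,k)b_k\Big)\leq2\cdot2u\cdot2\varpi.
\end{align*}
Markov's inequality now yields
\begin{align}\label{markov}
\sum_{k\notin S_t}\Pi(i_t,k)\leq4n\cdot8u\varpi=32\delta<1.
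\end{align}
In particular, $S_t$ is nonempty.

\emph{The sets are disjoint.} Let $s<t$ and $k\in S_s$. Since $Q_tQ_s=Q_t$ and $Q_tx_{i_s}=0$,
\begin{align*}
\|Q_tb_k\|=\|Q_tQ_s(x_{i_s}-b_k)\|<\frac1{2\sqrt n}.
\end{align*}
But $\|Q_tx_{i_t}\|\geq1/\sqrt n$ by (\ref{pivot}), so $k\notin S_t$.

Thus $S_1,\ldots,S_K$ are $K$ disjoint nonempty subsets of $\{1,\ldots,K\}$, and they must be distinct singletons. Let $\Pm$ relabel the communities so that $S_t=\{t\}$. By (\ref{markov}), row $t$ of $\Pi(\hI,:)\Pm$ is a probability vector with mass at most $32\delta$ outside coordinate $t$. Its $l_1$ distance from $e_t'$ is therefore at most $64\delta$.
\end{proof}

\subsection{Proof of Lemma \ref{lemMR}}
\begin{proof}
Relabel the communities, and reorder $\I$ accordingly, so that $\Pm=I_K$. Write $H=\Pi(\hI,:)$. Apply Lemma \ref{lemF} with $M=Z$, and then restrict to the rows $\hI$, where $Z(\hI,:)=I_K$:
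\begin{align*}
Z=\Pi Z(\I,:)+FZ,\qquad I_K=HZ(\I,:)+F(\hI,:)Z.
\end{align*}
Subtracting $\Pi$ times the second equation from the first gives
\begin{align*}
Z-\Pi=\Pi(I_K-H)Z(\I,:)+\big(F-\Pi F(\hI,:)\big)Z.
\end{align*}
Here $\|\Pi\|_\infty=1$, $\|I_K-H\|_\infty\leq64\delta$ by Lemma \ref{lemVH}, and $\|F\|_\infty\leq\sqrt n\|F\|_{\ti}\leq2\delta$ by (\ref{small}). Hence
\begin{align*}
\|Z-\Pi\|_\infty\leq68\delta\|Z\|_\infty\leq68\delta\,(1+\|Z-\Pi\|_\infty),
\end{align*}
and the claim follows because $68\delta<1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{Main}}
\begin{proof}
The first inequality says that every row has error at most $272\delta$. Two probability vectors are at $l_1$ distance at most $2$, so we may assume $\delta<1/136$. Let $y$ and $\pi$ be the $i$-th rows of $\hat Y$ and $\Pi\Pm$. Taking positive parts cannot increase the distance to $\pi\geq0$, so Lemma \ref{lemMR} gives $\|y-\pi\|_1\leq136\delta<1$. Thus $y\neq0$, and
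\begin{align*}
\Big\|\frac{y}{\|y\|_1}-\pi\Big\|_1\leq\big|1-\|y\|_1\big|+\|y-\pi\|_1\leq2\|y-\pi\|_1\leq272\delta.
\end{align*}

For the second inequality, let $\mathbf 1_K$ be the all-ones vector. Then $n=\|\Pi\mathbf 1_K\|^2\leq K\lambda_1(\Pi'\Pi)$. By (\ref{simplex}), $u\leq\|U(\I,:)\|$ and $1=\|\Pi U(\I,:)\|\geq\sigma_K(\Pi)\|U(\I,:)\|$. Therefore
\begin{align}\label{ubound}
u\leq\frac1{\sqrt{\lambda_K(\Pi'\Pi)}},\qquad nu\leq K\sqrt{\kappa(\Pi'\Pi)\,\lambda_1(\Pi'\Pi)}.
\end{align}
Transposing the network gives the bounds for column nodes.
\end{proof}

\section{Proof of the explicit rates}\label{appB}
This appendix is not used in the proof of Theorem \ref{Main}. It follows the leave-one-out method of \cite{AFWZ,CCFM}; see \cite{ZZ} for the effect of deleting one observation on a singular subspace, and \cite{Lei} for earlier work on removing the condition number. We use the following standard facts.
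\begin{itemize}
\item[(F1)] \cite[Theorem 5.2]{LR}. Let a random graph on $N$ nodes have independent edges with probabilities at most $\rho$, where $\rho N\geq\log N$. With probability at least $1-N^{-\alpha}$, its centered adjacency matrix has spectral norm at most $C\sqrt{\rho N}$, where $C$ depends only on $\alpha$.
\item[(F2)] \cite[Theorem 1.6]{Tropp}, for vectors. If $z_j\in\mathbb{R}^d$ are independent and centered, $\|z_j\|\leq b$, and $\sum_j\mathbb{E}\|z_j\|^2\leq v$, then $\mathbb{P}(\|\sum_jz_j\|\geq t)\leq(d+1)\exp\big(-\frac{t^2/2}{v+bt/3}\big)$ for $t>0$.
\item[(F3)] Orthogonal projectors $R_1$ and $R_2$ of equal rank satisfy $\|R_1-R_2\|=\|(I-R_1)R_2\|$.
\end{itemize}

\subsection{Proof of Proposition \ref{rowwise}}
\begin{proof}
Write $W=A-\Omega$, $\sigma=\sigma_K(\Omega)$, $L=\log N$ and $m=\max(\|U\|_{\ti},\|V\|_{\ti})$. All rows of $\hat U$ and $\hat V$ have norm at most $\hat m=m+\varpi$. Constants $C$ depend only on $\alpha$, and not on $C_0$.

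Applying (F1) to the bipartite graph of $A$, we may work on the event $\|W\|\leq C\sqrt{\rho N}$. For large $C_0$, we then have $\|W\|+\rho\sqrt N\leq\sigma/4$. So every row and column of $A$ has norm at most $\sigma/4$, and Weyl's inequality gives $\|\hat\Lambda^{-1}\|\leq2/\sigma$ and $\sigma_{K+1}(A)\leq\sigma/4$.

Let $\Delta=\hat U\hat U'-UU'$. Since $\hat U=A\hat V\hat\Lambda^{-1}$ and $(I-UU')\Omega=0$,
\begin{align*}
(I-UU')\hat U=(I-UU')W\hat V\hat\Lambda^{-1}.
\end{align*}
Hence $\|\Delta\|\leq2\|W\|/\sigma$ by (F3). The decomposition $\Delta=(I-UU')\hat U\hat U'+UU'\Delta$ then shows that, for each row node $i$,
\begin{align}\label{rowi}
\sigma\|e_i'\Delta\|\leq2\|W(i,:)\hat V\|+4m\|W\|.
\end{align}

Let $a=A(i,:)'$ and $G=A'A-aa'$, and let $R$ be the projector onto the top $K$ eigenvectors of $G$. Both $G$ and $R$ are functions of the other rows of $A$. Since $0\preceq G\preceq A'A$, we have $\|(I-R)G\|\leq\sigma^2/16$. Put $X=(I-R)\hat V$. From $\hat V\hat\Lambda^2=A'A\hat V=G\hat V+a\hat U(i,:)\hat\Lambda$ and $RG=GR$, we obtain
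\begin{align*}
X=(I-R)GX\hat\Lambda^{-2}+(I-R)a\hat U(i,:)\hat\Lambda^{-1},\qquad\text{so}\qquad\|X\|\leq\tfrac14\|X\|+\tfrac12\hat m.
\end{align*}
By (F3), $\|\hat V\hat V'-R\|=\|X\|\leq\hat m$, and consequently $\|R\|_{\ti}\leq2\hat m$.

Conditionally on the other rows only, apply (F2) to $z_j=W(i,j)R(j,:)'$, with $b=\|R\|_{\ti}$ and $v=\rho\|R\|_F^2=\rho K$. Outside an event of probability $N^{-\alpha-1}$, this gives $\|W(i,:)R\|\leq C(\sqrt{\rho KL}+L\|R\|_{\ti})$. Therefore
\begin{align*}
\|W(i,:)\hat V\|\leq\|W(i,:)R\|+\|W\|\,\|\hat V\hat V'-R\|\leq C\big(\sqrt{\rho KL}+(L+\sqrt{\rho N})\hat m\big).
\end{align*}
Insert this into (\ref{rowi}), argue in the same way for column nodes, and take a union bound. With probability at least $1-2N^{-\alpha}$,
\begin{align*}
\sigma\varpi\leq C\big(\sqrt{\rho KL}+(L+\sqrt{\rho N})(m+\varpi)\big).
\end{align*}
Assumption \ref{a1} gives $L+\sqrt{\rho N}\leq3\sigma/C_0$, so for large $C_0$ the term containing $\varpi$ is absorbed into the left side. Also, $U=\Omega V\Lambda^{-1}$ and $V=\Omega'U\Lambda^{-1}$ give $m\leq\rho\sqrt N/\sigma$, whence $Lm\leq\sqrt{\rho L}/C_0$. We conclude that
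\begin{align*}
\varpi\leq C\sqrt\rho\,\big(\sqrt{KL}+m\sqrt N\big)/\sigma.
\end{align*}
It remains to use $m^2N\leq2\gamma\mu K$ and $\sigma\geq\rho\,\sigma_K(\tilde P)\sigma_K(\Pi_r)\sigma_K(\Pi_c)$. The latter holds because $\Omega=\rho\Pi_r\tilde P\Pi_c'$, where $\Pi_r$ and $\Pi_c$ have full column rank.
\end{proof}

\subsection{Proof of Corollary \ref{rates}}
\begin{proof}
By (\ref{ubound}), we have $\mu\leq1/c_0$, $n_r\|U\|_{\ti}\leq\sqrt{Kn_r/c_0}$ and $n_c\|V\|_{\ti}\leq\sqrt{Kn_c/c_0}$. Since $\sigma_K(\Pi_r)\sigma_K(\Pi_c)\geq c_0\sqrt{n_rn_c}/K$, Proposition \ref{rowwise} gives
\begin{align*}
\varpi=O\left(\frac{K^{3/2}(\sqrt\gamma+\sqrt{\log N})}{\sigma_K(\tilde P)\sqrt{\rho n_rn_c}}\right).
\end{align*}
Substitute these bounds into the first inequality in each line of Theorem \ref{Main}.
\end{proof}

\end{document}
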